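# Complex bandwidths and the optimal kernel for jack-knifed density estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the generalized jack-knife that combines $m\ge2$ density estimators on $\mathbb R^d$ with one nonnegative radial kernel and different bandwidths. For analytic kernels the bandwidths can be taken in complex conjugate pairs, and the estimator stays real. We measure efficiency by the asymptotic maximal mean integrated squared error over a Sobolev class of order $2m$.

For all $m$ and $d$ we construct a kernel and a complex bandwidth ratio for which the jack-knife is exactly Pinsker's estimator. For ratios $e^{i\phi}$ with $0<\phi<\pi/(m-1)$, such a kernel exists if and only if $\phi$ is at least a critical angle. No kernel with a finite moment of order $2m$ achieves this with real bandwidths. For the normal kernel the best efficiency tends, as $m\to\infty$, to $e^{-d/2}$ with real bandwidths and to $(2/e)^{d/2}$ with complex ones. For $d=2$ we give its optimal bandwidths at every order. For $d=1$ the same bandwidths beat the classical optimal kernel of every even order from four on.

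**Key words:** generalized jack-knife, higher order kernels, complex bandwidth, Pinsker's constant, density estimation

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$. Let $f_{n,h}$ be the kernel estimator with bandwidth $h$ whose kernel $K$ is a symmetric probability density. The generalized jack-knife [14, 9]
$$\frac{r^2}{r^2-1}f_{n,h}-\frac1{r^2-1}f_{n,rh}\tag{1}$$
removes the bias term of order $h^2$. With $m$ bandwidths the same device produces a kernel of order $2m$; see e.g. [1].

Which $r$ and which $K$ should be used? Jones and Foster [9] computed good values of $r$ numerically. Sakhanenko [12] proved that the asymptotic mean integrated squared error (AMISE) is invariant under $r\mapsto1/r$. She showed that the limit $r\to1$ is best for a class of kernels containing the normal one. She found no optimal kernel in that class and suggested looking among unbounded kernels.

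We start from her invariance. It says that the error is a function of $r+1/r$, so $r=1$ is an endpoint of the range $[2,\infty)$. A minimum at an endpoint suggests that the range is too small. The values in $(-2,2)$ correspond to $r=e^{i\phi}$. If $K$ is analytic, one can use the bandwidths $he^{\mp i\phi/2}$ in (1). The two terms are then conjugate, and the estimator is real. For example, the standard normal kernel with $r=e^{i\pi/3}$ gives the fourth order kernel
$$\sqrt{\frac2{3\pi}}\;e^{-x^2/4}\cos\frac{\sqrt3\,x^2}{4}.\tag{2}$$
Its AMISE is smaller than that of the optimal fourth order kernel of Gasser, Müller and Mammitzsch [6], whose optimality concerns kernels with the fewest sign changes.

The goal of this paper is to study both questions over the enlarged range, for all orders and dimensions. Table 1 illustrates the results. Efficiency is a ratio of sample sizes, defined in section 2.

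| Kernel $K$ | Ratio $r$ | Resulting fourth order kernel | Efficiency |
|---|---|---|---|
| normal | $1$ | Wand and Schucany [16] | 0.800 |
| Laplace | $i$ | spline kernel [15] | 0.854 |
| biweight | $1$ | Gasser, Müller and Mammitzsch [6] | 0.858 |
| normal | $e^{i\pi/3}$ | formula (2) | 0.888 |
| $K_*$ in (5) | $e^{2\pi i/3}$ | Pinsker | 1 |

*Table 1: Efficiency of estimator (1) on the real line.*

The last row gives an optimal pair $(K,r)$. With it, (1) is asymptotically minimax among all estimators over the Sobolev class of order four, including the constant. The kernel $K_*$ is unbounded, with a logarithmic peak at the origin.

Complex steps are familiar in numerical differentiation [10] and in splitting methods [3]. Normal densities with complex variance are used for image filtering [5]. The quantity minimized in Theorem 2(a) is the integrated squared error of a step response, a classical criterion in control design [8]. Its evaluation by Routh's algorithm is also classical [2], and we claim no novelty for that calculation. We know of no earlier treatment of complex bandwidths in the jack-knife.

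Section 2 contains the definitions and results, section 3 a discussion, and section 4 the proofs.

## 2 Main results

Fix $d\ge1$ and $m\ge2$, and put $a=d/2$. The starting kernel $K(x)=k(|x|^2)$ is always a radial probability density on $\mathbb R^d$. Hats denote Fourier transforms.

A *design* is a list $s=(s_1,\dots,s_m)$ in $\mathbb C\setminus(-\infty,0]$ that is invariant under conjugation up to order. The bandwidths are $h\sqrt{s_j}$, with principal branches throughout. Let $\Theta=\max_j|\arg s_j|$. Every kernel *admits* the real designs. It admits a design with $\Theta>0$ if $k$ extends holomorphically to a neighborhood of the sector $\{w\ne0:|\arg w|\le\Theta\}$ and is $O(|w|^A+|w|^{-A})$ on this sector for some $A$. We consider only admitted designs.

The jack-knifed estimator is
$$\tilde f_{n,h}(x)=\frac1{nh^d}\sum_{i=1}^nL_s\Big(\frac{x-X_i}h\Big),\qquad L_s(x)=\sum_{j=1}^mc_js_j^{-a}k\Big(\frac{|x|^2}{s_j}\Big),\qquad c_j=\prod_{l\ne j}\frac{s_l}{s_l-s_j}.\tag{3}$$
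Coinciding points are handled by passing to the limit. The function $L_s$ is real. The *geometric design* with ratio $r$ is $s_j=r^{2j-m-1}$. For $m=2$ it gives (1) with bandwidths $hr^{\mp1/2}$.

Fix $Q>0$, and let $\mathcal F$ consist of the densities with $(2\pi)^{-d}\int|t|^{4m}|\hat f(t)|^2dt\le Q$. For a real $L\in L^2(\mathbb R^d)$ set
$$R(L)=\int L^2,\qquad B(L)=\operatorname*{ess\,sup}_{t}\frac{|1-\hat L(t)|}{|t|^{2m}},\qquad C(L)=R(L)B(L)^{a/m}.$$
The constant $C(L)$ is unchanged by rescaling $L$. By Plancherel's formula, the mean integrated squared error of the estimator with kernel $L$ satisfies
$$\mathrm{MISE}\le QB(L)^2h^{4m}+\frac{R(L)}{nh^d}\qquad\text{for all }n,\ h\text{ and }f\in\mathcal F.\tag{4}$$

Pinsker's kernel $L_*$ is defined by $\hat L_*(t)=(1-|t|^{2m})_+$; see e.g. [11]. We call $K$ a *normal mixture* if $\hat K(t)=\mathbb Ee^{-W|t|^2}$ for a random variable $W>0$. Parts (a) and (b) of the next statement are standard.

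**Proposition 1** *(a) If $L\in L^2$, $\hat L$ is continuous and $B(L)<\infty$, then*
$$\inf_h\sup_{f\in\mathcal F}\mathrm{MISE}\sim\gamma\,\big(C(L)/n\big)^{4m/(4m+d)},\qquad n\to\infty,$$
*where $\gamma$ depends only on $m,d,Q$.*

*(b) We have $C(L)\ge C(L_*)$, with equality only for rescalings of $L_*$.*

*(c) Let $K$ have a finite moment of order $2m$. Suppose that $K$ is a normal mixture and all $\operatorname{Re}s_j>0$, or that $d=1$ and the design is real. Then the supremum defining $B(L_s)$ equals the limit as $t\to0$.*

We define the *efficiency* by $\operatorname{eff}(L)=C(L_*)/C(L)$, and set it to zero if $L\notin L^2$. In the cases of part (c), $C$ is also the usual AMISE constant for a fixed density. For $d=1$, the infimum of $\sup_{\mathcal F}\mathrm{MISE}$ over all estimators is asymptotic to the expression in (a) with $L=L_*$ [7, 13]. Efficiency one then means exact asymptotic minimaxity.

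We first fix the kernel and optimize the bandwidths.

**Theorem 1** *Let $K$ be a square integrable normal mixture with a finite moment of order $2m$. Among real designs, the efficiency is maximal exactly when $s_1=\dots=s_m$. The design $(e^{i\theta},e^{-i\theta},1,\dots,1)$ has strictly larger efficiency for all small $\theta>0$.*

So the real optimum is a saddle point. For the normal kernel we can measure the gain. Let $\Phi_0=0$, $\Phi_1=1$, $\Phi_{l+1}=z\Phi_l+\Phi_{l-1}$ be the Fibonacci polynomials. Define the *Fibonacci design* by
$$\prod_{j=1}^m(z+s_j)=\Phi_{m+1}(z)+\Phi_m(z).$$
For $m=2$ this polynomial is $z^2+z+1$, which leads to (2).

**Theorem 2** *Let $K$ be normal, and consider designs with all $\operatorname{Re}s_j>0$. The Fibonacci design is one of them.*

*(a) For $d=2$ and every $m\ge2$, the Fibonacci design is the unique optimal design up to order and a common positive factor. Its efficiency is*
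$$\frac{4m\,(m!)^{1/m}}{(m+1)(2m+1)}.$$

*(b) For every fixed $d$,*
$$\lim_{m\to\infty}\ \sup_{s\ \mathrm{real}}\operatorname{eff}(L_s)=e^{-d/2},\qquad \lim_{m\to\infty}\ \sup_s\operatorname{eff}(L_s)=(2/e)^{d/2}.$$
*The second limit is attained by adding $1/m$ to each point of the Fibonacci design.*

*(c) For $d=1$ and every $m\ge2$, the Fibonacci design gives a larger efficiency and a smaller AMISE constant than the optimal kernel of order $2m$ of [6].*

Thus, at high orders, complex bandwidths divide the sample size needed by the normal kernel by about $2^{d/2}$.

Without bias correction, Epanechnikov's kernel is better than the normal one, which is better than Laplace's. Together with Theorem 2(b), the next result shows that optimal jack-knifing of high order reverses this ranking.

**Theorem 3** *Let $d=1$.*

*(a) Let $K$ be the density of a symmetric variable $U$ such that $|U|$ is a finite product of positive powers of independent uniform variables on $[0,1]$. Then $\limsup_{m\to\infty}\sup_s\operatorname{eff}(L_s)\le2/e$.*

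*(b) For $K(x)=e^{-|x|}/2$ and the geometric design with ratio $e^{i\pi/m}$, we have $\hat L_s(t)=(1+t^{2m})^{-1}$, and $\operatorname{eff}(L_s)\to1$ as $m\to\infty$.*

The condition in (a) says that $\mathbb E|U|^z=\prod_l(1+z/b_l)^{-1}$ with finitely many $b_l>0$. It holds for the uniform and triangular kernels, for all kernels proportional to $(1-x^2)_+^l$ with integer $l\ge1$, and for the logarithmic and power kernels of [12].

Finally we optimize the kernel too.

**Theorem 4** *Let $d\ge1$ and $m\ge2$.*

*(a) There is an angle $\phi_*=\phi_*(m,d)$ with*
$$\frac\pi m<\phi_*<\frac\pi{m-1}$$
*and the following property. For the geometric design with ratio $e^{i\phi}$, $0<\phi<\pi/(m-1)$, a kernel $K$ admitting the design and satisfying $\operatorname{eff}(L_s)=1$ exists if and only if $\phi\ge\phi_*$. This kernel is unique up to scale and has a finite moment of order $2m$. It is unbounded if $d\ge2$.*

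*(b) For $d=1$, $m=2$ and $r=e^{2\pi i/3}$, efficiency one is attained by*
$$K_*(x)=\frac{6\sqrt3}{\pi^2|x|^5}\int_0^{|x|}u^3S(u)\,du,\qquad S(u)=\int_0^\infty\frac{t\sin tu}{1+t^3}\,dt.\tag{5}$$
*This is a square integrable probability density with a finite fourth moment and a logarithmic singularity at $0$.*

*(c) No kernel with a finite moment of order $2m$ has efficiency one with a real design.*

## 3 Conclusion and discussion

Once the bandwidth ratio may lie on the unit circle, the jack-knife has an optimal kernel at every order and in every dimension. The resulting estimator is the known one of Pinsker. The content of Theorem 4 is that $m$ bandwidths and a nonnegative kernel suffice to produce it, and that this happens at a sharp threshold in the angle.

Theorem 2 supplies new kernels in closed form. For distinct $s_j$ they are rotation invariant and are also sums of $m$ complex product kernels, so on a grid they can be evaluated one coordinate at a time. By (4) and Proposition 1(c), their AMISE is an upper bound for the MISE at every sample size.

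Proposition 1 also limits what unbounded kernels can do with real ratios. For $d=1$ and $m=2$, the constant $\tilde C_K(r)$ of [12] equals $(24^{1/4}C(L_s))^{8/9}$, and $C(L_*)=32/(45\pi)$. Hence $\tilde C_K(r)>0.54$. The smaller values listed for the power kernels in Table 2 of [12] therefore cannot be attained.

We have not determined the exact value of $\phi_*$, or the optimal design for the normal kernel at finite $m$ when $d\ne2$.

## 4 Proofs

The letter $A$ denotes positive constants that may change from line to line. For a design put $\Pi=\prod_js_j>0$ and $p(z)=\prod_j(1+z/s_j)$. Multiplying the design by a positive number only rescales $L_s$. Unless stated otherwise we therefore take $\Pi=1$, so that $p$ is monic. Partial fractions give
$$\frac1z-\sum_j\frac{c_j}{z+s_j}=\frac1{zp(z)}.\tag{6}$$
Expanding at infinity, we get $\sum c_j=1$ and $\sum c_js_j^l=0$ for $1\le l<m$.

If $\hat L(t)=y(|t|^2)$, then $R(L)=\omega\int_0^\infty y^2\tau^{a-1}d\tau$ with $\omega=(4\pi)^{-a}/\Gamma(a)$. In particular,
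$$C(L_*)=\omega V_*,\qquad V_*=\frac{2m^2}{a(a+m)(a+2m)}.$$

### 4.1 Proof of Proposition 1

(a) Minimizing (4) over $h$ gives the upper bound and defines $\gamma$.

For the lower bound fix $\varepsilon\in(0,1)$. Choose $t_0\neq0$ with $|1-\hat L(t_0)|>(1-\varepsilon)B(L)|t_0|^{2m}$. Take a density $f_0$ whose Fourier transform is supported in the unit ball and whose Sobolev integral is at most $\varepsilon Q$. For small $h$, the function
$$f(x)=f_0(x)\big(1+\eta\cos(t_0\cdot x/h)\big)$$
is a density in $\mathcal F$, where $\eta\in(0,1)$ is chosen so that the oscillating term has Sobolev integral $(1-\varepsilon)Q$. By continuity of $\hat L$, its integrated squared bias is at least $(1-\varepsilon)^3QB(L)^2h^{4m}$ for small $h$. Its integrated variance is $R(L)/(nh^d)-O(1/n)$. So (4) is asymptotically sharp as $h\to0$, uniformly in $n$.

For a fixed normal density in $\mathcal F$, the integrated squared bias is positive and continuous in $h$ and has a positive limit at infinity. Bandwidths bounded away from zero can therefore be ignored.

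(b) Rescale so that $B(L)=1$. Then $\operatorname{Re}\hat L\ge1-|t|^{2m}$ almost everywhere. Hence $R(L)\ge R(L_*)$, with equality only if $\hat L=\hat L_*$.

(c) For a normal mixture, $k(w)=\mathbb E(4\pi W)^{-a}e^{-w/4W}$ is holomorphic and $O((\operatorname{Re}w)^{-a})$ in the right half-plane. Thus every design in that half-plane is admitted, and
$$\hat L_s(t)=\mathbb E\,y_s(W|t|^2),\qquad y_s(\tau)=\sum_jc_je^{-s_j\tau}.$$
By (6), $1-y_s$ has Laplace transform $1/(zp(z))$. It is therefore the convolution on $[0,\infty)$ of $1$ and the functions $s_je^{-s_j\tau}$. For any $\Pi$ this gives
$$|1-y_s(\tau)|\le\Pi\,\tau^m/m!,\tag{7}$$
with asymptotic equality as $\tau\to0$. Dominated convergence yields $B(L_s)=\Pi\,\mathbb EW^m/m!$.

Now let $d=1$, let the design be real, and let $U$ have density $K$. Then $\hat L_s(t)=\mathbb E\,g(|U|t)$ with $g(t)=\sum c_j\cos(\sqrt{s_j}\,t)$. By (6), $1-g$ has Laplace transform $1/(zp(z^2))$. It is the convolution of $1$ and the functions $\sqrt{s_j}\sin(\sqrt{s_j}\,t)$, so
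$$|1-g(t)|\le\Pi\,t^{2m}/(2m)!,\tag{8}$$
again with asymptotic equality at $0$. Hence $B(L_s)=\Pi\,\mathbb EU^{2m}/(2m)!$. ∎

### 4.2 Proof of Theorem 1

By (7), $B(L_s)$ is the same for all designs in the right half-plane with $\Pi=1$. We must compare the norms of $Y_s(\tau)=\mathbb Ey_s(W\tau)$ in $L^2(\tau^{a-1}d\tau)$. The subscript $1$ refers to the design $(1,\dots,1)$.

For $s$ near that design,
$$y_s(\tau)=-\frac1{2\pi i}\oint_{|z+1|=1/2}\frac{e^{z\tau}}{zp(z)}\,dz,\qquad\text{so}\qquad |y_s(\tau)|\le Ae^{-\tau/2}.\tag{9}$$
Since $K\in L^2$, these $Y_s$ have a common square integrable majorant.

Let $s$ be real. Then $y_s(\tau)=\mathbb P(\sum\xi_j/s_j>\tau)$ for independent standard exponential variables $\xi_j$. Write $\xi_j=GD_j$, where $G=\sum\xi_j$ is independent of the uniform point $D$ of the simplex. With $Z=(\sum D_j/s_j)^{-m}$ we obtain
$$y_s(\tau)=\mathbb E\,y_1(Z^{1/m}\tau).$$
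Letting $\tau\to0$ shows that $\mathbb EZ=1$.

Put $\Lambda(u)=\langle Y_1,Y_1(u^{1/m}\,\cdot)\rangle$. We have $Y_1>0$ and
$$\frac\partial{\partial u}y_1(u^{1/m}\tau)=-\frac{\tau^m}{m!}e^{-u^{1/m}\tau},$$
whose derivative in $u$ is positive. So $\Lambda$ is strongly convex on compact subintervals of $(0,\infty)$. By Jensen's inequality,
$$\|Y_s\|^2-\|Y_1\|^2\ge2\langle Y_1,Y_s-Y_1\rangle=2\big(\mathbb E\Lambda(Z)-\Lambda(1)\big)\ge0.\tag{10}$$
Equality forces $Z$ to be constant, which means that all $s_j$ coincide.

Next take $s=(e^\lambda,e^{-\lambda},1,\dots,1)$ and $V(\lambda)=\int Y_s^2\tau^{a-1}d\tau$. By (9), $V$ is holomorphic near $0$, and it is even. For real $\lambda$ we have $Z=1+m\lambda(D_1-D_2)+O(\lambda^2)$. Strong convexity and (10) give $V''(0)>0$. Therefore
$$V(i\theta)=V(0)-\tfrac12V''(0)\theta^2+O(\theta^4)<V(0)$$
for small $\theta>0$. ∎

### 4.3 Proof of Theorem 2

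Take $W=1$. For any $\Pi$,
$$\operatorname{eff}(L_s)=\frac{V_*\,(m!/\Pi)^{a/m}}{V_a(s)},\qquad V_a(s)=\int_0^\infty y_s^2\,\tau^{a-1}d\tau.\tag{11}$$

**Part (a).** We use Routh's theorem [4, ch. XV] in the following form. A real polynomial $p$ of degree $m$ with $p(0)=1$ has all its zeros in $\operatorname{Re}z<0$ if and only if $p=p_m+p_{m-1}$, where
$$p_{-1}=0,\qquad p_0=1,\qquad p_l=\alpha_lzp_{l-1}+p_{l-2},\qquad\alpha_1,\dots,\alpha_m>0.$$
Our $p$ is monic, so $\prod\alpha_l=1$. The Fibonacci design is the case $\alpha_l\equiv1$. In particular, it lies in the right half-plane.

Let $v_l$ have Laplace transform $\sqrt{\alpha_l}\,p_{l-1}/p$, for $1\le l\le m$. The recursion says that the vector $v$ satisfies
$$v'=\mathbf Av,\qquad v(0)=\mathbf b=(0,\dots,0,\alpha_m^{-1/2})^T.$$
The nonzero entries of $\mathbf A$ are $\mathbf A_{l,l+1}=-\mathbf A_{l+1,l}=(\alpha_l\alpha_{l+1})^{-1/2}$ and $\mathbf A_{mm}=-1/\alpha_m$. Its characteristic polynomial is $p$.

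The Gram matrix $\mathbf X=\int_0^\infty vv^T$ solves $\mathbf A\mathbf X+\mathbf X\mathbf A^T=-\mathbf b\mathbf b^T$. The solution is unique, because the eigenvalues of $\mathbf A$ have negative real parts. Since $\mathbf A+\mathbf A^T=-2\mathbf b\mathbf b^T$, we get $\mathbf X=\frac12\mathbf I$.

Summing the recursion gives $p-1=z\sum\alpha_lp_{l-1}$. The Laplace transform of $y_s$ is $(p-1)/(zp)$, so $y_s=\sum\sqrt{\alpha_l}\,v_l$. Hence
$$V_1(s)=\frac12\sum_{l=1}^m\alpha_l\ge\frac m2,\tag{12}$$
with equality only if $\alpha_l\equiv1$. Now (11) proves (a).

**Part (b).** The lower bound on $V_a$ rests on the following lemma.

**Lemma 1** *Let $N$ tend to infinity along a sequence. Let $q_N$ be monic polynomials of degree $N$ without zeros in $\operatorname{Re}z>0$, and let $u_N$ have Laplace transform $1/(zq_N(z))$. Suppose there is an integer $b\geq1$ such that, for every $\varepsilon>0$,*
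$$|1/q_N(z)|\le A_\varepsilon N^b|1+z|^b\qquad(\operatorname{Re}z\ge\varepsilon).$$
*Then $u_N(N\,\cdot)\to0$ in the sense of distributions on $(0,1/2)$.*

*Proof.* Fix $0<T<T'<1/2$. Choose $0<\varepsilon<x$ with $\operatorname{arsinh}((x-\varepsilon)/2)>T'x$. Define
$$\chi(z)=\big((1+z)^bq_N(z)\big)^{1/(N+b)},\qquad\operatorname{Re}z>0,$$
as the product of the principal roots of the linear factors. Each linear factor has positive real part, so $\operatorname{Re}\chi>0$. On $\operatorname{Re}z\ge\varepsilon$ we have $|\chi|\ge\eta$, where $\eta=(A_\varepsilon N^b)^{-1/(N+b)}\to1$.

The function $H=\chi-\eta^2/\chi$ therefore satisfies
$$0\le\operatorname{Re}H\le|\chi|-\eta^2/|\chi|\qquad(\operatorname{Re}z>\varepsilon),$$
and $H(z)/z\to1$ as $z\to+\infty$. In the Herglotz representation of $H$ on this half-plane, the linear term thus has coefficient one. It follows that $\operatorname{Re}H(z)\ge\operatorname{Re}z-\varepsilon$. On the line $\operatorname{Re}z=x$ we conclude, for large $N$, that
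$$|\chi|\ge\eta\exp\Big(\operatorname{arsinh}\frac{x-\varepsilon}{2\eta}\Big)\ge e^{T'x}.$$

Let $w_N$ have Laplace transform $1/(z(1+z)^{b+1}q_N(z))$. Inversion along that line gives $|w_N(\tau)|\le Ae^{x(\tau-T'N)}$. So $w_N(N\,\cdot)\to0$ uniformly on $[0,T]$. The lemma follows, since
$$u_N(Nv)=\Big(1+\frac1N\frac d{dv}\Big)^{b+1}w_N(Nv).\qquad∎$$

Consider any sequence of designs with $\Pi=1$ and $V_a(s)=O(m^a)$. We have
$$1/p(z)=1-z\int_0^\infty y_s(\tau)e^{-z\tau}d\tau.$$
Use (7) on $[0,1]$ and the Cauchy–Schwarz inequality on $[1,\infty)$. This verifies the assumption of Lemma 1 with $N=m$ and $q_N=p$. Thus $y_s(m\,\cdot)\to1$ as distributions on $(0,1/2)$. By lower semicontinuity of the norm,
$$\liminf_{m\to\infty}m^{-a}V_a(s)\ge\int_0^{1/2}v^{a-1}dv=\frac{2^{-a}}a.\tag{13}$$
Passing to subsequences shows that (13) holds for every sequence of designs with $\Pi=1$.

To attain this bound, let $s$ be the Fibonacci design and $Y_m=y_s(m\,\cdot)$. By (12), $\int Y_m^2=1/2$. The preceding argument with $a=1$ shows that $Y_m\to1$ weakly in $L^2(0,1/2)$. Consequently $Y_m\to\mathbf 1_{[0,1/2]}$ in the norm of $L^2(0,\infty)$.

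Put $s_j^\circ=s_j+1/m$, $\Pi^\circ=\prod s_j^\circ=p(1/m)$ and $Y_m^\circ=y_{s^\circ}(m\,\cdot)$. The Laplace transform of $-y_s'$ is $1/p$, so $y_{s^\circ}'(\tau)=\Pi^\circ e^{-\tau/m}y_s'(\tau)$. Integration gives
$$e^vY_m^\circ(v)=\Pi^\circ\Big(Y_m(v)-\int_0^\infty e^{-w}Y_m(v+w)\,dw\Big).$$
Taking $v=0$ shows that $\Pi^\circ\to e^{1/2}$. The right side then converges in $L^2(0,\infty)$ to $e^v\mathbf 1_{[0,1/2]}(v)$.

On $[1/3,\infty)$ we have $v^{a-1}\le Ae^{2v}$. On $[0,1/3]$, (7) gives $|1-Y_m^\circ|\le\Pi^\circ(e/3)^m$. Hence $m^{-a}V_a(s^\circ)\to2^{-a}/a$. Since $V_*\to1/a$ and $(m!)^{1/m}\sim m/e$, formulas (11) and (13) give the limit $(2/e)^a$.

For real designs, Theorem 1 reduces the problem to $y_1(mv)=\mathbb P(G/m>v)$. This function is at most $4e^{-v}$ and tends almost everywhere to $\mathbf 1_{[0,1]}$. So $V_a\sim m^a/a$, and the limit is $e^{-a}$.

**Part (c).** The kernel $G_m$ of [6] is the even polynomial of degree $2m$ on $[-1,1]$ that has order $2m$ and vanishes at $\pm1$. Let $K_m$ be the density proportional to $(1-x^2)_+^m$. Integration by parts shows (compare [9]) that
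$$G_m=\prod_{j=1}^{m-1}\frac{2j+1+x\,d/dx}{2j}\;K_m,$$
and that the moments of order $2m$ of $G_m$ and $K_m$ agree up to sign. Writing $(x)_m$ for the rising factorial, we get
$$B(G_m)\ge\frac{|\int x^{2m}G_m|}{(2m)!}=\frac1{4^m\,m!\,(m+\frac32)_m},\qquad G_m(0)=m\prod_{j=1}^m\Big(1-\frac1{4j^2}\Big).$$
We use only this moment bound for $B(G_m)$, so the comparison also applies to AMISE constants.

The polynomial $2mG_m-xG_m'$ has degree less than $2m$. Integrating it against $G_m$ gives $R(G_m)=\frac{4m}{4m+1}G_m(0)$. By Wallis's formula, the product above is at least
$$\frac2\pi\Big(1+\sum_{j>m}\frac1{4j^2-1}\Big)=\frac2\pi\cdot\frac{4m+3}{4m+2}.$$
Also $(m+\frac32)_m\le(\frac32m+1)^m$. For $m\ge3$ these estimates yield
$$2\pi(m!)^{1/2m}C(G_m)\ge\frac{90}{91}\sqrt{\frac{4m}{3m+2}}\,\sqrt{2m}>1.03\sqrt{2m}.\tag{14}$$

For the Fibonacci design, $2\pi(m!)^{1/2m}C(L_s)=V_{1/2}(s)$. Put $T=m/e$ and $\lambda=T^m/m!\le(2\pi m)^{-1/2}<1/4$. By (7) and (12),
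$$\begin{aligned}V_{1/2}(s)&\le\frac m{2\sqrt T}+\int_0^T\Big(1+\frac{\tau^m}{m!}\Big)^2\big(\tau^{-1/2}-T^{-1/2}\big)d\tau\\&=\frac m{2\sqrt T}+\sqrt T\Big(1+\frac{2\lambda}{(m+1)(2m+1)}+\frac{\lambda^2}{(2m+1)(4m+1)}\Big)\\&\le\tfrac12\big(\sqrt{e/2}+1.02\sqrt{2/e}\big)\sqrt{2m}<1.021\sqrt{2m}.\end{aligned}$$
This settles $m\ge3$. For $m=2$, direct integration gives $V_{1/2}(s)=\sqrt\pi\,(\frac23+\frac1{\sqrt6})<1.91$. The left side of (14) is then at least $\frac{5\pi}4(63/4)^{-1/4}>1.97$. ∎

### 4.4 Proof of Theorem 3

(a) A compactly supported kernel admits only real designs. Put $N=2m$. By (8), $B(L_s)^{1/N}\sim e/N$, while $C(L_*)\to1/\pi$. So it suffices to show that
$$\liminf_{N\to\infty}\int_0^\infty\hat L_s(Nv)^2dv\ge\frac12$$
for every sequence of designs with $\Pi=1$. Passing to a subsequence, we may assume that $\hat L_s(N\,\cdot)$ is bounded in $L^2(0,\infty)$ and converges weakly to some $\ell$.

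Averaging $g(tV^{1/b})$ over a uniform variable $V$ is inverted by the operator $1+b^{-1}t\,d/dt$. Hence the function $g$ in (8) satisfies
$$g=\mathcal D\hat L_s,\qquad\mathcal D=\prod_l\Big(1+\frac t{b_l}\frac d{dt}\Big).$$
In the identity $1/p(z^2)=1-z\int_0^\infty g(t)e^{-zt}dt$, move $\mathcal D$ onto the exponential by parts and apply the Cauchy–Schwarz inequality. This verifies the assumption of Lemma 1 for $q_N(z)=p(z^2)$.

Since $\mathcal D$ commutes with dilations, the lemma gives $\mathcal D\ell=1$ on $(0,1/2)$. By (8), $\ell=1$ on $(0,1/3)$. Uniqueness for linear differential equations gives $\ell=1$ on $(0,1/2)$. Lower semicontinuity of the norm finishes the proof.

(b) Here $k(w)=e^{-\sqrt w}/2$, so every design is admitted, and $p(z)=1+z^m$. Formula (6) with $z=t^{-2}$ gives
$$\hat L_s(t)=\sum_j\frac{c_j}{1+s_jt^2}=\frac1{1+t^{2m}}.$$
Thus $B(L_s)=1$ and $R(L_s)\to1/\pi$. ∎

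### 4.5 Proof of Theorem 4

**Part (a).** To a radial function $k(|x|^2)$ attach $F(v)=\pi^ae^{av}k(e^v)/\Gamma(a)$. If $X$ has density $k(|x|^2)$, then $F$ is the density of $\log|X|^2$. The jack-knife becomes the operator
$$\mathcal TF(v)=\sum_jc_jF(v-\log s_j).$$
A kernel admits the design exactly when $F$ is holomorphic near the strip $|\operatorname{Im}v|\le\Theta=(m-1)\phi$ and is $O(e^{A|v|})$ on it. Let $F_*$ be the function attached to $L_*$. By Proposition 1(b), we must decide when $\mathcal TF=F_*$ has a solution of this kind that is a probability density on $\mathbb R$.

We have $\mathcal Te^{-\zeta v}=P(\zeta)e^{-\zeta v}$, where
$$P(\zeta)=\sum_jc_js_j^\zeta=\prod_{l=1}^{m-1}\frac{\sin((l-\zeta)\phi)}{\sin l\phi}.$$
Indeed, both sides are $e^{-i\Theta\zeta}$ times a polynomial of degree less than $m$ in $e^{2i\phi\zeta}$, and they agree at $\zeta=0,\dots,m-1$.

Put $\delta=\pi/\phi-(m-1)>0$. The zeros of $P$ are real, simple, and at least one unit apart. Those in $[-\delta,m+\delta]$ are $-\delta,\,1,\dots,m-1,\,m+\delta$. For $|\operatorname{Im}\zeta|\ge1$ we have $|1/P(\zeta)|\le Ae^{-\Theta|\operatorname{Im}\zeta|}$.

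*Step 1: a solution.* Let
$$M(\zeta)=\frac m{m-\zeta}\cdot\frac{4^\zeta\,\Gamma(a+\zeta)}{\Gamma(a)\Gamma(1-\zeta)}.$$
Its poles are $-a,-a-1,\dots$, and its zeros are the positive integers other than $m$. It grows at most polynomially in vertical strips. The reflection and Stirling formulas give
$$|M(\zeta)|\le A|\zeta|^A(2|\zeta|/e)^{2\operatorname{Re}\zeta}\tag{15}$$
for $\operatorname{Re}\zeta\le0$ and $|\zeta|\ge1$, at distance at least $1/4$ from the poles.

Let $\mathcal C$ consist of the rays $\arg\zeta=\pm3\pi/4$, oriented upwards, and define
$$F_\phi(v)=\frac1{2\pi i}\int_{\mathcal C}\frac{M(\zeta)}{P(\zeta)}e^{-\zeta v}d\zeta.$$
By (15), $F_\phi$ is entire. Applying $\mathcal T$ cancels $P$, and summing residues gives
$$\mathcal TF_\phi(v)=\frac1{\Gamma(a)}\sum_{l\ge0}\frac{(-1)^l\,m\,(e^v/4)^{a+l}}{l!\,\Gamma(a+l+1)\,(a+l+m)}.$$
This is $F_*(v)$, because radial Fourier inversion gives
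$$L_*(x)=(4\pi)^{-a}\sum_{l\ge0}\frac{(-|x|^2/4)^l}{l!\,\Gamma(a+l)}\int_0^1(1-\tau^m)\tau^{a+l-1}d\tau.$$

To check the growth condition, let $|\operatorname{Im}v|\le\Theta$ and $\rho=e^{|\operatorname{Re}v|+2}$. Deform $\mathcal C$ into the segment $[-i\rho,i\rho]$ together with two rays from its ends, parallel to the original ones. On this contour the integrand is at most $A(1+|\zeta|)^Ae^{-|\operatorname{Re}\zeta|}$, by (15). So $|F_\phi(v)|\le A\rho^A$, as required.

For real $v$, the exponential decay of $1/P$ lets us open $\mathcal C$ to the imaginary axis. We can then shift it to any vertical line in the strip $-\min(a,\delta)<\operatorname{Re}\zeta<m+\delta$, where $M/P$ is holomorphic. By Fourier inversion,
$$\int_{\mathbb R}F_\phi(v)e^{\zeta v}dv=\frac{M(\zeta)}{P(\zeta)}\tag{16}$$
in this strip, with absolute convergence. In particular, $F_\phi$ is real on $\mathbb R$, $\int F_\phi=1$, and $\int|F_\phi|e^{mv}dv<\infty$.

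*Step 2: uniqueness.* Let $D$ be the difference of two solutions that are integrable on $\mathbb R$ and satisfy the strip condition. Put
$$D_+(\zeta)=\int_0^\infty De^{\zeta v}dv,\qquad D_-(\zeta)=\int_{-\infty}^0De^{\zeta v}dv,\qquad E(\zeta)=\sum_jc_js_j^\zeta\int_{-\log s_j}^0De^{\zeta v}dv.$$
The function $E$ is entire. Integrate $e^{\zeta v}\mathcal TD(v)=0$ over each half-line and apply Cauchy's theorem. This gives $PD_+=-E$ for $\operatorname{Re}\zeta<-A$ and $PD_-=E$ for $\operatorname{Re}\zeta>A$. Since $D$ is integrable, both identities extend up to the imaginary axis. There $D_++D_-=0$, so $D=0$.

Thus a kernel of efficiency one exists if and only if $F_\phi\ge0$ on $\mathbb R$. It is then unique up to scale and has a finite moment of order $2m$. Let $I$ be the set of such $\phi$ in $(0,\pi/(m-1))$. It is relatively closed, because $F_\phi(v)$ is continuous in $\phi$.

*Step 3: monotonicity.* For $\phi<\phi'<\pi/(m-1)$ we use the Poisson integral for a strip,
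$$\frac{\sin\phi w}{\sin\phi'w}=\frac1{2\phi'}\int_{\mathbb R}\frac{\sin(\pi\phi/\phi')\,e^{wv}\,dv}{\cosh(\pi v/\phi')+\cos(\pi\phi/\phi')},\qquad|\operatorname{Re}w|<\pi/\phi'.$$
Apply it with $w=l-\zeta$ for $1\le l<m$ and imaginary $\zeta$. It shows that $P_\phi/P_{\phi'}$ is the Fourier transform of a probability density. By (16), $F_{\phi'}$ is the convolution of $F_\phi$ with this density. So $\phi\in I$ implies $\phi'\in I$.

*Step 4: $\pi/m\notin I$.* For $\phi=\pi/m$, the zeros of $P$ are the integers not divisible by $m$. Then $M/P$ is holomorphic in $\operatorname{Re}\zeta\ge0$, and (16) holds throughout this half-plane. At $\zeta=2m$ it gives $\int F_\phi e^{2mv}dv=0$. So $F_\phi$ takes negative values.

*Step 5: $I$ is not empty.* For $0\le\delta\le1/8$ and $\phi=\pi/(m-1+\delta)$, let
$$H_\delta(\zeta)=\frac{M(\zeta)(\zeta+\delta)(m+\delta-\zeta)}{\prod_{l=1}^{m-1}\sin((l-\zeta)\phi)}.$$
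This function is holomorphic on the strip $-\frac14\le\operatorname{Re}\zeta\le m+\frac14$ and decays exponentially there, uniformly in $\delta$. Write $H_\delta(\zeta)=\int h_\delta(v)e^{\zeta v}dv$ with $h_\delta$ real.

For $\delta=0$ the denominator equals $2^{2-m}\sin\pi\zeta$. Hence $H_0$ is a positive multiple of $4^\zeta\Gamma(a+\zeta)\Gamma(1+\zeta)$. So $h_0$ is a positive multiple of the density of $\log(4\xi\xi')$, where $\xi,\xi'$ are independent gamma variables with shapes $a$ and $1$. Dominated convergence on the two boundary lines gives
$$|h_\delta(v)-h_0(v)|\le\varepsilon_\delta\min\big(e^{v/4},e^{-(m+1/4)v}\big),\qquad\varepsilon_\delta\to0\ \text{ as }\delta\to0.$$

For $\delta>0$ put $\psi(v)=\min(e^{\delta v},e^{-(m+\delta)v})$. Its transform is $(m+2\delta)/((\zeta+\delta)(m+\delta-\zeta))$. By (16), $F_\phi$ is a positive multiple of $\psi*h_\delta$. Since $\psi(v+w)\ge\psi(v)\psi(w)$, we have
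$$\psi(-w)\le\frac{\psi(v-w)}{\psi(v)}\le\frac1{\psi(w)}.$$
Therefore, for all real $v$,
$$\frac{(\psi*h_\delta)(v)}{\psi(v)}\ge\int\psi(-w)h_0(w)\,dw-\int\frac{|h_\delta-h_0|}{\psi}\ge\int e^{-(m+1)|w|}h_0(w)\,dw-16\varepsilon_\delta.$$
This is positive for small $\delta$.

Steps 2–5 show that $I=[\phi_*,\pi/(m-1))$ with $\pi/m<\phi_*<\pi/(m-1)$. For $\phi\in I$ we have $\delta<1$. If $d\ge2$, then $M/P$ has a pole at $-\delta\in(-a,0)$. For a bounded kernel the left side of (16) would be holomorphic there. So the kernel is unbounded.

**Part (b).** Here $a=\frac12$ and $P(\zeta)=\frac2{\sqrt3}\sin\frac{2\pi(1-\zeta)}3$. For $-\frac12<\operatorname{Re}\zeta<0$ we have the absolutely convergent integrals
$$\frac{3\sqrt3}{2\pi}\int_0^\infty\frac{t^{1-2\zeta}}{1+t^3}dt=\frac1{P(\zeta)},\qquad\frac2\pi\int_0^\infty u^{2\zeta-1}\sin u\,du=\frac{4^\zeta\,\Gamma(\frac12+\zeta)}{\sqrt\pi\,\Gamma(1-\zeta)}.$$
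Fubini's theorem gives $\int|x|^{2\zeta}K_*(x)dx=M(\zeta)/P(\zeta)$. So $K_*$ corresponds to $F_{2\pi/3}$, and it remains to check its sign.

Rotating the path of integration in $\int_0^\infty te^{itu}(1+t^3)^{-1}dt$ to the imaginary axis gives
$$S(u)=\frac{2\pi}3e^{-\sqrt3u/2}\cos\Big(\frac u2-\frac\pi3\Big)-J(u),\qquad J(u)=\int_0^\infty\frac{t^4e^{-tu}}{1+t^6}dt.$$
Integrating the two terms, we find $\int_0^\infty u^3S(u)du=2\pi-2\pi=0$. There are three ranges to examine.

- On $[0,5\pi/3)$ the first term is positive and log-concave, $J$ is log-convex, and both equal $\pi/3$ at $0$. So the points of this range where $S\ge0$ form an interval starting at $0$.
- On $[5\pi/3,11\pi/3]$ the cosine is nonpositive, so $S<0$.
- For $u\ge11\pi/3>11.5$ we have $u^5J(u)\ge24-10!/u^6>22$ and $\frac{2\pi}3u^5e^{-\sqrt3u/2}<21$. So again $S<0$.

Thus $S$ changes sign once, from plus to minus. As the total integral of $u^3S$ vanishes, its integrals over $[0,x]$ are nonnegative. Hence $K_*\ge0$.

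Finally, $S(u)\sim u\log(1/u)$ as $u\to0$ and $S(u)\sim-24u^{-5}$ as $u\to\infty$. So $K_*$ has a logarithmic singularity at $0$ and tails of order $|x|^{-6}$.

**Part (c).** Under the moment assumption, $\hat K$ has $2m$ continuous derivatives. For a real design, $\hat L_s$ involves only dilates of $\hat K$ and their derivatives of order less than $m$. It is therefore continuously differentiable away from the origin. The function $\hat L_*$ is not differentiable at $|t|=1$, and Proposition 1(b) completes the proof. ∎
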